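# Memory Alone Makes Learning Universal in Every Two-Player Game with Conflict

Claude

*Autonomous unpublished manuscript*

## Abstract

Players of a repeated game can condition their actions on recent rounds. Fujimoto, Ariu, and Abe (2023) extended replicator dynamics to such multi-memory strategies. They observed numerically that learning in zero-sum games approaches heteroclinic cycles and looks chaotic. We prove that both phenomena occur once memory is long enough, as part of a universality theorem. Fix any two-player game in which the players rank some two lotteries over outcomes oppositely, such as matching pennies or the prisoner's dilemma. Take any orientation-preserving diffeomorphism of Euclidean space with a trapping region. For every sufficiently long memory, there is an open set of fully mixed initial strategies from which learning tracks the orbits of an arbitrarily close map for all time. Meanwhile, the payoffs stay near any prescribed feasible pair, and their time averages do not converge. In all remaining two-player games, payoffs are monotone.

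## 1 Introduction

Without memory, replicator dynamics in a zero-sum game are strongly constrained. Time-averaged payoffs converge to the value. If there is a fully mixed equilibrium, the Kullback–Leibler divergence from it is conserved and the flow is recurrent [Mertikopoulos et al., 2018]. The chaos seen numerically in this setting is conservative [Sato et al., 2002].

Fujimoto et al. [2023] introduced multi-memory replicator dynamics (MMRD) and found a different picture in simulations. Trajectories left the equilibrium, lingered increasingly near the boundary, and depended sensitively on initial conditions. Their later work concerns convergence under unequal memories [Fujimoto et al., 2024; 2025]. For related dynamics in stochastic games, Geng et al. [2026] proved conservation of a weighted volume and reported chaos numerically. Ashkenazi-Golan et al. [2024] proved a folk theorem for learning through local convergence to strict equilibria. To our knowledge, neither attracting heteroclinic cycles nor chaos has been proved for MMRD.

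A separate literature, going back to Smale [1976], asks which dynamical systems a model can reproduce. Andrade et al. [2021] showed that single-population replicator dynamics approximate any flow on a simplex. They design a payoff matrix for each target, and the approximation holds on an invariant submanifold over a finite horizon. Their Turing-completeness theorem also uses a designed game [Andrade et al., 2023].

This paper proves universality with the game given in advance. Theorem 1 realizes arbitrary dynamics, including dissipative ones, on an open set of initial strategies and over an infinite horizon. Only the memory length and the initial strategies are chosen. Theorems 2 and 3 establish heteroclinic cycles and chaos with open basins. Theorem 4 shows that our assumption on the game is necessary. The results require long memory and initial strategies near the boundary, so they do not settle the one-memory experiments of Fujimoto et al.

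## 2 Preliminary

### 2.1 Two-Player Normal-Form Game

Players X and Y have action sets $\mathcal A=\{a_1,\dots,a_m\}$ and $\mathcal B=\{b_1,\dots,b_m\}$, with $m\ge2$. We call the elements of $\Sigma=\mathcal A\times\mathcal B$ *letters*. The payoffs are $U,V\in\mathbb R^\Sigma$. A payoff pair is *feasible* if it lies in the convex hull of the pairs $(U(o),V(o))$, $o\in\Sigma$.

**Definition 1 (conflict).** The game has *conflict* if some $\Delta\in\mathbb Z^\Sigma$ with zero coordinate sum satisfies
$$\kappa_X:=\Delta\cdot U>0>\Delta\cdot V=:\kappa_Y .$$

Equivalently, the players rank some two distributions on $\Sigma$ in strictly opposite ways. Every nonconstant zero-sum game has conflict, as does the prisoner's dilemma.

### 2.2 Two-Player Multi-Memory Repeated Game

A state $s\in\Sigma^n$ lists the last $n$ letters, with the newest on the right. In state $s$, X plays $a$ with probability $x^{a|s}$ and Y independently plays $b$ with probability $y^{b|s}$. The next state $s\cdot ab$ is obtained by appending $(a,b)$ and deleting the oldest letter.

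Let $\mathbf M$ be the transition matrix. If the chain has a single recurrent class, write $p$ for its stationary distribution and $u,v$ for the stationary payoffs. X's relative value $\pi$ solves
$$\pi(s)=U(\text{last letter of }s)-u+\sum_{s'}M_{s's}\pi(s').$$
We normalize it to vanish at one state. All these quantities are smooth near any profile with a single recurrent class, including such profiles on the boundary.

## 3 Algorithm

Put $Q(s,a)=\sum_b y^{b|s}\pi(s\cdot ab)$. Continuous-time MMRD is
$$\dot x^{a|s}=p_s\,x^{a|s}\Big(Q(s,a)-\sum_{a'}x^{a'|s}Q(s,a')\Big),\tag{1}$$
together with the corresponding equation for Y. By Theorems 1–3 of Fujimoto et al. [2023], it coincides with their multi-memory gradient ascent. If $x^{a_2|s}$ is eliminated by normalization, this equivalence reads
$$\frac{d}{dt}\log\frac{x^{a|s}}{x^{a_2|s}}=p_s\big(Q(s,a)-Q(s,a_2)\big)=\frac{\partial u}{\partial x^{a|s}}\qquad(a\ne a_2).\tag{2}$$
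We call these logarithms, and their counterparts for Y, *log-odds*.

## 4 Theoretical Analysis

### 4.1 Universality of Learning Dynamics

**Theorem 1 (Universality).** *Fix a game with conflict, a feasible pair $(\bar u,\bar v)$, an integer $r\ge1$, and $\varepsilon\in(0,1)$. Let $F$ be an orientation-preserving $C^\infty$ diffeomorphism of $\mathbb R^d$, and let $B$ be a nonempty compact set with $F(B)\subset\operatorname{int}B$.*

*There is an analytic embedding $G$ of a neighborhood of $B$ into $\mathbb R^d$, with $\|G-F\|_{C^r(B)}<\varepsilon$ and $G(B)\subset\operatorname{int}B$, for which the following holds. For every sufficiently large $n$, there are states $s_1,\dots,s_d$, a nonempty open set $O$ of fully mixed $n$-memory profiles, and a continuous surjection $h:O\to\operatorname{int}B$. With $z_i=\log(x^{a_1|s_i}/x^{a_2|s_i})$, they satisfy:*

1. *For the solution of MMRD from any $\omega\in O$, there are times $0=t_0<t_1<\cdots\to\infty$ such that*
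$$|z(t_k)-G^k(h(\omega))|\le\varepsilon^{k+1}\qquad\text{for all }k\ge0.$$
2. *If $A\subset O$ has positive Lebesgue measure, then $h(A)$ has lower box dimension at least $d-\varepsilon$.*
3. *Every solution from $O$ approaches the boundary, and its payoff pair stays within $\varepsilon$ of $(\bar u,\bar v)$ at all times. The time averages of $u$, of $v$, and of the strategy profile all fail to converge.*

*Proof Sketch.* Long memory lets the history spell out the position in an auxiliary episodic game. A player who departs from the spelling is punished, so learning suppresses departures. The punishments are then visited too rarely to be unlearned (Lemma 1).

The auxiliary game contains a heteroclinic cycle that serves as a clock (Lemma 3). In each turn of the clock, a sequence of decisions by Y, called gates, become relevant one at a time. Each gate opens, lets $z$ move, and closes again. A conservation law determines the displacement of $z$ independently of timing (Lemma 4). Compositions of these displacements approximate $F$ (Lemma 2). The complete proof is in the Appendix. ∎

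The coordinates $z_i$ are log-odds of X's own strategy, so no decoding map hides the complexity. Part 2 prevents a positive-measure set of learners from collapsing onto a few exceptional orbits of $G$.

Part 3 requires no individual rationality. In a zero-sum game, choose $\bar u$ more than $2\varepsilon$ from the value. One player could then gain more than $\varepsilon$ at every moment by switching to a maximin strategy, so learning never approaches equilibrium.

MMRD preserves a weighted volume (Lemma 5), yet $G$ may contract volume. This is possible because other log-odds expand. The times $t_k$ grow geometrically.

### 4.2 Heteroclinic and Chaotic Dynamics

**Theorem 2 (Heteroclinic cycles).** *In every game with conflict and for all sufficiently large $n$, there is a nonempty open set of fully mixed profiles each of whose $\omega$-limit sets is a heteroclinic cycle with six rest points.*

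*Proof Sketch.* Run the clock without gates. ∎

Near a heteroclinic cycle, trajectories can separate merely because their timing differs. The next theorem compares trajectories after equal numbers of turns, which removes this effect.

**Theorem 3 (Chaos on an open set).** *Fix a game with conflict. There are $c,\delta>0$ such that, for all sufficiently large $n$, the objects in Theorem 1 can be chosen with $d=2$ and the following property. Every $A\subset O$ of positive measure contains, for all large $k$, at least $e^{ck}$ profiles whose sequences $(z(t_0),\dots,z(t_k))$ differ pairwise by more than $\delta$ in some entry.*

*Proof Sketch.* Let $F$ have a hyperbolic attractor. By Part 2 of Theorem 1, $h(A)$ is too large to lie near a small number of stable curves. ∎

### 4.3 Games without Conflict

**Theorem 4 (Conflict is necessary).** *In a game without conflict, $u$ and $v$ are nondecreasing along every fully mixed solution of MMRD, for every $n$.*

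*Proof.* The image of the zero-sum vectors under $\Delta\mapsto(\Delta\cdot U,\Delta\cdot V)$ is a linear subspace. It misses the open quadrant $(+,-)$, since rational vectors are dense. Thus, up to additive constants, $U=\alpha W$ and $V=\beta W$ for some $W\in\mathbb R^\Sigma$ and $\alpha,\beta\ge0$.

Let $Q_X^W,Q_Y^W$ be the players' action values for the payoff $W$. By (1) and (2), the stationary mean of $W$ has derivative
$$\sum_s p_s^2\Big(\alpha\operatorname{Var}_{x^{\cdot|s}}Q_X^W(s,\cdot)+\beta\operatorname{Var}_{y^{\cdot|s}}Q_Y^W(s,\cdot)\Big)\ge0.\qquad∎$$

## 5 Conclusion

Two-player games fall into two classes under multi-memory learning. Without conflict, learning is gradient ascent on a common objective. With conflict, long memory produces arbitrary attractors, up to a small perturbation, from open sets of initial strategies. This holds even in games with strictly dominant actions.

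Our open sets are small, and the proof gives no explicit bound on the memory needed. It remains open how short the memory can be and what happens from a uniformly random initial profile.

## References

- Andersén, E., and Lempert, L. (1992). On the group of holomorphic automorphisms of $\mathbb C^n$. *Invent. Math.* 110.
- Andrade, G. P., Frongillo, R., and Piliouras, G. (2021). Learning in matrix games can be arbitrarily complex. *COLT*.
- Andrade, G. P., Frongillo, R., and Piliouras, G. (2023). No-regret learning in games is Turing complete. *EC*.
- Ashkenazi-Golan, G., Mergoni Cecchelli, D., Plumb, E., and Possnig, C. (2024). The bounds of algorithmic collusion. arXiv:2411.12725.
- Barlo, M., Carmona, G., and Sabourian, H. (2016). Bounded memory folk theorem. *J. Econ. Theory* 163.
- Biggar, O., and Papadimitriou, C. (2026). Computing stable limit cycles of learning in games. arXiv:2602.11315.
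- Eshel, I., and Akin, E. (1983). Coevolutionary instability of mixed Nash solutions. *J. Math. Biol.* 18.
- Fujimoto, Y., Ariu, K., and Abe, K. (2023). Learning in multi-memory games triggers complex dynamics diverging from Nash equilibrium. *IJCAI*.
- Fujimoto, Y., Ariu, K., and Abe, K. (2024). Memory asymmetry creates heteroclinic orbits to Nash equilibrium in learning in zero-sum games. *AAAI*.
- Fujimoto, Y., Ariu, K., and Abe, K. (2025). Global behavior of learning dynamics in zero-sum games with memory asymmetry. *AAMAS*.
- Gaunersdorfer, A., and Hofbauer, J. (1995). Fictitious play, Shapley polygons, and the replicator equation. *Games Econ. Behav.* 11.
- Geng, Y., et al. (2026). Exploration stabilizes learning dynamics and promotes cooperation in stochastic games. arXiv:2601.07142.
- Katok, A., and Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.
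- Li, Q., Lin, T., and Shen, Z. (2023). Deep learning via dynamical systems: an approximation perspective. *J. Eur. Math. Soc.* 25.
- Mertikopoulos, P., Papadimitriou, C., and Piliouras, G. (2018). Cycles in adversarial regularized learning. *SODA*.
- Plykin, R. V. (1974). Sources and sinks of A-diffeomorphisms of surfaces. *Mat. Sb.* 94.
- Sato, Y., Akiyama, E., and Farmer, J. D. (2002). Chaos in learning a simple two-person game. *PNAS* 99.
- Smale, S. (1976). On the differential equations of species in competition. *J. Math. Biol.* 3.

# Appendix

## A Analysis of Learning Dynamics

Throughout, $\Phi(z)=\log(1+e^z)$ and $\sigma=\Phi'$.

### A.1 Writing an Episodic Game into Memory

A *board* is a finite acyclic directed multigraph with a root, from which every node is reachable, and an end. On reaching the end, play restarts at the root. At each node, either one player chooses a bit or both choose one bit each. Every outcome has its own edge $e$, with rational length $L_e>0$ and rational reward $N_e$.

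Let bit $i$ equal $1$ with probability $\xi_i=\sigma(\theta_i)$. Let $L(\xi)$ and $N(\xi)$ be the expected length and reward of an episode. Both are affine in each $\xi_i$. Write $q_i$ for the probability that an episode visits the node of bit $i$, and $q_e$ for the probability that it uses $e$. Put $\partial_i=\partial/\partial\xi_i$, and let $\kappa_i$ be $\kappa_X$ or $\kappa_Y$ according to the owner of bit $i$.

Signaling and punishing within bounded recall are familiar from folk theorems [Barlo et al., 2016]. Here the punishments need not be credible.

**Lemma 1 (Embedding).** *Fix a board, a feasible pair $(\bar u,\bar v)$, and $\varepsilon>0$. For all large $n$, the nodes can be identified with states, and the $\theta_i$ with log-odds at those states, so that the following holds for every $\Gamma\ge1$.*

*There are nonempty open sets $O'$ of fully mixed initial values of the remaining coordinates, on which the quantity $\mu(0)$ below is arbitrarily small. Use the time $\tau$ given by $dt=C_nL^2d\tau$, where $C_n>0$ depends only on $n$, and write $'=d/d\tau$. For every initial $\theta$, every initial value in $O'$, and all $\tau\ge0$,*
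$$\theta_i'=\kappa_i(L\partial_iN-N\partial_iL)+O(q_i\mu+J),\tag{A1}$$
$$\mu=\sum_e\mu_e,\quad \mu_e\ge0,\quad\mu_e'\le-\Gamma q_e\mu_e,\quad 0\le J\le\mu,\quad\int_\tau^\infty J=O(\mu(\tau)),\tag{A2}$$
$$(u,v)=\text{const}+(\kappa_X,\kappa_Y)\frac{N}{C_nL}+O(\mu).\tag{A3}$$
*The pair $(u,v)$ stays within $\varepsilon$ of $(\bar u,\bar v)$, and all log-odds have bounded speed. If $\mu\to0$, the remaining coordinates converge. The implied constants do not depend on $O'$ or on the initial $\theta$.*

*Proof.* **Encoding.** Choose a fully supported distribution $\varpi$ on $\Sigma$ whose payoff pair is within $\varepsilon/2$ of $(\bar u,\bar v)$. Put $\ell=\lfloor\sqrt n\rfloor$ and $P=\lceil n/\ell\rceil+1$. Choose $\mathbf f\in\mathbb N^\Sigma$ with sum $\ell$ such that $\mathbf f/\ell\to\varpi$ as $n\to\infty$. Let $Z$ be a positive common denominator of all $L_e,N_e$.

A *record* is a word of length $\ell$. Give each node a *name* consisting of $P-1$ records, and let the end share the root's name. Represent edge $e$ by $ZPL_e-P+1$ private records followed by the name of its head. Every record has letter counts $\mathbf f$, except the first private record of $e$, whose counts are $\mathbf f+ZN_e\Delta$. That record begins with the letter encoding the outcome $e$: bit $1$ is action 1, bit $0$ is action 2, and a player with no bit uses action 1.

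Fix a letter $\sharp$. After the first letter of each record, put the remaining letters other than $\sharp$, and then the remaining copies of $\sharp$. Arrange that the maximal $\sharp$-free blocks of all records are distinct. This is possible because there are $O(\sqrt n)$ records, and each has a number of arrangements exponential in $\ell$.

Call a word *legal* if it occurs in the encoding of some sequence of episodes. A legal word of length at least $3\ell$ contains a whole $\sharp$-free block flanked by $\sharp$'s. It therefore determines the current record, the position in it, and the allowed next letters. No legal word has a constant run of length $2\ell$, since such a run would contain a record.

Names have length at least $n$, so each node corresponds to a single state. Each legal state is visited at most once per episode. We can assign it an edge $e$ such that it is visited in every episode using $e$. At each legal state, the allowed letters form a product of one or two actions per player. Call the other actions *forbidden*.

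**Reference behavior at illegal states.** Let the letters $o_X$ and $o_Y$ minimize $U$ and $V$, respectively. Let $\mathcal P$ consist of the length-$n$ suffixes of the words $s\,o\,o_X^j$, $j\ge0$, where $s$ is a legal state and only X's action in $o$ is forbidden, together with the analogous states for Y. The last $\lceil n/2\rceil$ letters of any state in $\mathcal P$ form an illegal word. Indeed, they contain either a run of length $2\ell$, or $o$ and the $3\ell$ letters before it.

On $\mathcal P$, prescribe the corresponding punishing letter. This is unambiguous. We have $j=0$ exactly when the first $n-1$ letters are legal, and then the deviator is identifiable. Otherwise the punishing letter is the last letter of the state.

Make one exception, at each trap $o^n$ with $o\in\{o_X,o_Y\}$. There X changes its action with a small probability $\delta$, producing a letter $o'\ne o$. From $o^{n-1}o'$, spelling the root's name reaches a legal state without entering $\mathcal P$. To see this, note that each state on the way either has its last $\lceil n/2\rceil$ letters legal, or is nonconstant and begins with a run longer than $2\ell+1$. Neither is possible in $\mathcal P$.

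At every remaining illegal state, follow a shortest path to a legal state that avoids $\mathcal P$, if there is one. Otherwise follow a shortest path to $\mathcal P$.

Let $\mathcal F$ be the compact set of profiles with this reference behavior, no forbidden actions, and arbitrary $\xi_i\in[0,1]$. On $\mathcal F$ the root is reachable from every state. Hence all quantities in (1) are smooth near $\mathcal F$.

**Stability.** When no forbidden action is used, the renewal-reward formula gives
$$u=\frac{\mathbf f\cdot U}{\ell}+\frac{\kappa_X}{\ell P}\frac NL,\qquad v=\frac{\mathbf f\cdot V}{\ell}+\frac{\kappa_Y}{\ell P}\frac NL.\tag{A4}$$
Set $C_n=\ell P$. As $n\to\infty$, these payoffs converge uniformly to $\varpi\cdot U>\min U$ and $\varpi\cdot V>\min V$.

Fix a large $n$ and normalize relative values at the root. On $\mathcal F$, X's relative values at legal states are bounded independently of $\delta$. After a forbidden action of X, the relative value is $-(u-\min U)/\delta+O(1)$. This is because play spends an expected $1/\delta$ rounds in the trap and boundedly many elsewhere before reaching the root. The same holds for Y. So, for small $\delta$, the bracket in (1) is at most $-c/\delta$ for every forbidden action on a neighborhood of $\mathcal F$, with $c>0$ independent of $\delta$.

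Near $\mathcal F$, use as coordinates the probabilities $\xi_i$ conditional on an allowed action, the forbidden probabilities, and the strategies at illegal states. For legal $s$, let $\mu_s$ be the sum of the forbidden probabilities at $s$. Put $\mu=\sum\mu_s$ and $J=\sum p_s\mu_s$. Then
$$\dot\mu_s\le-(c/\delta)p_s\mu_s,\qquad\dot\mu\le-(c/\delta)J.\tag{A5}$$

The stationary flow into illegal states is at most $J$, and the expected return time to legal states is bounded. Illegal states therefore have total mass $O(J)$. By (1) and (A5), their strategies have total variation $O(\mu(0))$. A solution starting sufficiently near $\mathcal F$ thus never leaves the neighborhood, and its strategies at illegal states converge. Let $O'$ be a small ball of fully mixed values near the reference values.

**Error terms.** Let $p^0$ be the stationary distribution at the point of $\mathcal F$ with the same $\xi$. Legal transition probabilities, and the mass of the root, differ from their values at that point by factors $1+O(\mu)$. The flow from illegal to legal states is at most $J$. The graph of legal states is acyclic once cut at the root, so induction along it gives
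$$p_s=p_s^0(1+O(\mu))+O(J),$$
where the last term is nonnegative.

The difference of $Q$ between two allowed actions changes by $O(\mu)$, since at $\mu=0$ it does not depend on behavior at illegal states. Now (2) and (A4) give (A1) and (A3).

Finally, let $\mu_e$ be the sum of $\mu_s$ over the states assigned to $e$. For these states, $p_s\ge p_s^0/2\ge c'q_e$, with $c'>0$ independent of $\delta$. Taking $\delta$ small in (A5) gives (A2). ∎

### A.2 Bounces Approximate Every Diffeomorphism

Let $I=\{1,i\}\subset\{1,\dots,d\}$, where $i=1$ is allowed, and let $\mathbf 1_I$ be its indicator vector. Put
$$E_I(z)=\sum_{l\in I}\Phi(z_l),\qquad S_I(z)=\sum_{l\in I}\sigma(z_l).$$
For rational $\lambda\in(0,|I|)$, the function $\phi\mapsto E_I(z+\phi\mathbf 1_I)-\lambda\phi$ is strictly convex and tends to $+\infty$ at both ends. If $S_I(z)\ne\lambda$, there is therefore a unique $\phi^*\ne0$ with
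$$E_I(z+\phi^*\mathbf 1_I)-\lambda\phi^*=E_I(z).\tag{A6}$$
The map $z\mapsto z+\phi^*\mathbf 1_I$ is an *upward bounce* on $\{S_I<\lambda\}$ and a *downward bounce* on $\{S_I>\lambda\}$. These are mutually inverse analytic diffeomorphisms. A *program* is a finite composition of bounces, on its natural open domain.

**Lemma 2 (Density).** *Let $F$ be an orientation-preserving $C^\infty$ diffeomorphism of $\mathbb R^d$. On any compact set, $F$ is a $C^r$ limit of programs whose domains contain that set.*

The method of generating maps from simple flows follows Andersén and Lempert [1992] and Li et al. [2023].

*Proof.* Call a map *approximable* if it is such a limit on every compact subset of its domain, for every $r$. Approximable maps are closed under composition and under local $C^\infty$ limits.

Let $\mathfrak g$ be the set of smooth vector fields on $\mathbb R^d$ all of whose time-$t$ maps, $t\in\mathbb R$, are approximable. By continuous dependence and the Lie–Trotter formula, $\mathfrak g$ is a closed linear space. It is invariant under conjugation by the flows of its complete members. It is also invariant under conjugation by $z\mapsto-z$, which sends a bounce with parameter $\lambda$ to one with parameter $|I|-\lambda$. In this proof, $\partial_i=\partial/\partial z_i$.

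**Step 1: $(E_I/S_I)\mathbf 1_I\in\mathfrak g$.** Fix a rational $\rho>0$. Bounce downward with a small parameter $\lambda$, and then upward with parameter $\rho\lambda$. Write the first displacement as $-y/\lambda$ and the total displacement as $\phi$. By (A6),
$$y+E_I\big(z-\tfrac y\lambda\mathbf 1_I\big)=E_I(z),\qquad E_I(z+\phi\mathbf 1_I)-\rho\lambda\phi=\rho y+E_I\big(z-\tfrac y\lambda\mathbf 1_I\big).$$
As $\lambda\to0$, the term $E_I(z-\frac y\lambda\mathbf 1_I)$ vanishes exponentially with all derivatives, locally uniformly in $z$ and $y>0$. On any compact set, both bounces are therefore defined for small $\lambda$. By the implicit function theorem, $\phi$ converges smoothly to the solution of $E_I(z+\phi\mathbf 1_I)=\rho E_I(z)$. This is the time-$\log\rho$ map of the stated field, which is complete.

**Step 2: one coordinate.** Put $\psi=\Phi/\sigma$. We claim that if $\psi(z_i)\partial_i\in\mathfrak g$, then $a(z_i)\partial_i\in\mathfrak g$ for every smooth function $a$.

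In the global coordinate $y=\log\Phi(z_i)$, the given field is $\partial_y$. Its mirror image is, up to sign, $f(y)\partial_y$ with $f=\psi(-z_i)/\psi(z_i)$. We have $f(y)=O(e^{-y})$ as $y\to+\infty$, and $f(y)=-y+O(|y|e^y)$ as $y\to-\infty$. Hence
$$f_2(y)=f(y+1)-2f(y)+f(y-1)$$
is integrable, with integral $1$. Every translate of $f_2\partial_y$ belongs to $\mathfrak g$.

A compactly supported distribution annihilating all translates of $f_2$ has a Fourier transform that vanishes near $0$. That transform is entire, so the distribution is zero. By the Hahn–Banach theorem, the translates span a dense subspace of $C^\infty(\mathbb R)$. This proves the claim. By Step 1, it applies to $i=1$.

**Step 3: all fields.** Let $i\ge2$. Take the field of Step 1 for $I=\{1,i\}$, and translate its argument $z_1$ toward $-\infty$. The limit $\psi(z_i)(\partial_1+\partial_i)$ lies in $\mathfrak g$. Dilating $z_1$ gives $\psi(z_i)(2\partial_1+\partial_i)\in\mathfrak g$. Thus $\psi(z_i)\partial_1$ and $\psi(z_i)\partial_i$ lie in $\mathfrak g$, and Step 2 applies to $i$. Exchanging the roles of the two coordinates now gives $\psi(z_1)\partial_i\in\mathfrak g$.

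Since $\psi(z+T)-T\to z$ smoothly as $T\to\infty$, we obtain $z_i\partial_1,\ z_1\partial_i\in\mathfrak g$. Their flows and the coordinate dilations generate $GL_d^+(\mathbb R)$. Conjugating $a(z_1)\partial_1$ by this group yields every field $a(\mathbf l\cdot z)\mathbf w$ with $\mathbf l\cdot\mathbf w\ne0$. Closedness removes the last restriction. These fields span all polynomial fields, so $\mathfrak g$ contains every smooth field.

**Step 4.** The maps $(F(tz)-F(0))/t$ connect $DF(0)$ to $F-F(0)$. Thus $F$ is smoothly isotopic to the identity, and is the time-one map of a time-dependent field. Freezing that field on short time intervals shows that $F$ is approximable. ∎

### A.3 The Board and Its Clock

Fix a program $G=T_K\circ\cdots\circ T_1$, where $T_j$ has parameters $I_j=\{1,i_j\}$ and $\lambda_j$. Assume that every coordinate occurs in some $I_j$. Put $\chi_j=1$ if $T_j$ is downward and $\chi_j=-1$ if it is upward. Let $H_j=4^jH$, where $H$ is a large absolute integer. We use two small rational parameters $\nu$ and $\eta$, chosen in that order.

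Give the nodes described below fixed rational heights that increase along edges, from $0$ at the root to $1$ at the end. The vector $(L_e,N_e)$ of an edge is (height difference, $0$) plus an *offset*. Thus every episode has vector $(1,0)$ plus the sum of its offsets. Offsets not listed are zero.

- **Root.** X chooses $\alpha$ and Y chooses $\beta$. Outcome $(\alpha,\beta)=(0,1)$ has offset $(3,-2-\nu)$, and outcome $(1,0)$ has offset $(0,-3)$. If $\alpha=0$, the episode ends. Otherwise it proceeds to the relay.
- **Relay.** X chooses $\gamma$, with offset $(1,-1)$ for $\gamma=0$. Both edges lead to timer $1$.
- **Timer $j$.** There is a leader bit and a follower bit, written in that order. X is the leader if $\chi_j=1$, and Y otherwise. Outcome $10$ has offset $\chi_j\eta^j(-H_j,2)$ and leads to gate $j$. Outcome $01$ has offset $\chi_j\eta^j(2H_j,-1)$. Outcomes $00$, $01$, and $11$ lead to timer $j+1$, where timer $K+1$ means the end.
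- **Gate $j$.** Y chooses a bit with log-odds $g_j$. Bit $0$ ends the episode. Bit $1$ has offset $(-\eta^{K+1}\lambda_j,0)$ and leads to data node $i_j$.
- **Data node $i$.** X chooses a bit with log-odds $z_i$. Bit $1$ has offset $(\eta^{K+1},0)$. Both edges lead to data node $1$ if $i\ne1$, and to the end if $i=1$.

All lengths are positive for small $\eta$. From now on, $q_j$ denotes the probability of reaching gate $j$.

The root, relay, and timers form the *clock*. Let $w$ be the vector of their log-odds, each divided by $|\kappa_i|$, and additionally by $\eta^j$ for timer $j$. By (A1),
$$w'=W(\xi)+O(\eta)+O(\mu/\eta^K).\tag{A7}$$
Here $W$ is a polynomial in the clock probabilities only, and $W_i$ does not depend on $\xi_i$. The $O(\eta)$ term is uniform in all probabilities and independent of $n$ and $\Gamma$.

**The limiting polygon.** Replace each probability in $W$ by $0$ or $1$ according to the sign of its log-odds. Such piecewise linear limits are standard near heteroclinic cycles [Gaunersdorfer and Hofbauer, 1995; Biggar and Papadimitriou, 2026]. If the two values of a bit give episode vectors $(L^0,N^0)$ and $(L^1,N^1)$, then
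$$L\partial_iN-N\partial_iL=L^0N^1-N^0L^1.$$

Start at the point $w^*$ with $(w_\alpha,w_\beta,w_\gamma)=(16,0,8)$ and with every timer at $(8,16)$. The first three coordinates pass through six stages.

| Stage | $\alpha\beta\gamma$ | $(L,N)$ | $(w_\alpha',w_\beta',w_\gamma')$ | Duration |
|---|---|---|---|---|
| 1 | 101 | $(1,-3)$ | $(-3,-3,-2)$ | $4$ |
| 2 | 100 | $(2,-4)$ | $(-4,-6,-2)$ | $1$ |
| 3 | 000 | $(1,0)$ | $(-4,\,2+\nu,\,0)$ | $18/(2+\nu)$ |
| 4 | 010 | $(4,-2-\nu)$ | $(2\nu,\,2+\nu,\,0)$ | $36/(\nu(2+\nu))$ |
| 5 | 110 | $(2,-1)$ | $(2\nu,-6,1)$ | $2$ |
| 6 | 111 | $(1,0)$ | $(2+\nu,-3,1)$ | $T=12/\nu-4$ |

They end at $(4\nu+(2+\nu)T,\,0,\,T)$.

Timer $j$ is frozen when $\alpha=0$ or when an earlier timer is at $10$. Otherwise, put $\mathsf A=2L+H_jN$ and $\mathsf B=L+2H_jN$, with $(L,N)$ taken from the table. The timer's velocities at $00,10,11,01$ are, respectively,
$$(\mathsf A,\mathsf B),\quad(\mathsf A,\mathsf A),\quad(\mathsf B,\mathsf A),\quad(\mathsf B,\mathsf B).$$

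In stage 1, timer $j$ passes through $11\to01\to00$. The two crossings occur at times $\frac4{3H_j}+O(H_j^{-2})$ and $\frac{10}{3H_j}+O(H_j^{-2})$. These times are distinct across all timers. The timer then stays at $00$ and enters stage 6 at $(-18H_j,-36H_j)+O(1)$.

In stage 6, $(\mathsf A,\mathsf B)=(2,1)$. After running for time $9H_j+O(1)$, the timer enters $10$. It stays there for time $\frac{27}2H_j+O(1)$, and then moves to $11$. Call its time at $10$ *window $j$*. The windows are separated and occur in the order $1,\dots,K$. For small $\nu$, they all finish in the first quarter of stage 6. Each timer ends at $(T,2T)+O(H_K)$.

Thus only one coordinate vanishes at a time, every crossing is transverse, and the endpoint is
$$\tfrac T8\,(w^*+O(\nu)),\qquad 1/\nu<T/8<2/\nu.\tag{A8}$$
The same computation applies to all starting points in a small closed ball $\mathcal N$ about $w^*$ in the hyperplane $w_\beta=0$, with $T$ the duration of stage 6. The ball can be chosen independently of small $\nu$. Indeed, the crossings in stages 1 and 2, the duration of stage 5, and the window times within stage 6 do not depend on $\nu$.

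**Lemma 3 (Clock).** *Take $\nu$ small and then $\eta$ small. If $R_0$ is large, $\mu(0)$ is small, and $|w(0)-R_0w^*|<1$, the following holds regardless of the gates and data.*

*There are times $0=\tau_0<\tau_1<\cdots$, continuous in the initial profile, and scales $R_k$ with $1/\nu<R_{k+1}/R_k<2/\nu$. On the cycle $[\tau_k,\tau_{k+1}]$, the path $w(\tau_k+R_k\,\cdot)/R_k$ follows a polygon starting in $\mathcal N$, within any tolerance fixed before $\eta$.*

*Scale the polygon's windows by $R_k$. Enlarge or shrink each by $\nu^2R_k$ at both ends to obtain outer and inner windows. The outer windows are disjoint, and for some $c>0$:*

- *inner window $j$ has length between $R_k$ and $20H_KR_k$;*
- *outside outer window $j$, $q_j\le e^{-cR_k}$;*
- *in outer window $j$, $|N|\le3\eta^j$;*
- *in inner window $j$, $q_jN=2\chi_j\eta^j+O(e^{-cR_k})$.*

*Proof.* Fix $\nu$. Consider any sequence of solutions of (A7) for which the error terms tend to zero, $\eta^KR\to\infty$, and $w(0)/R$ tends to a point of $\mathcal N$. The paths $w(R\,\cdot)/R$ are uniformly Lipschitz, so a subsequence converges on compact intervals.

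In the limit, coordinate $i$ has the velocity computed above whenever all other coordinates are nonzero. This includes its own crossing, because $W_i$ does not depend on $\xi_i$. Induction over the finitely many crossings shows that the limit is the polygon. By compactness, the approximation is uniform over starting points in $\mathcal N$.

Let $\tau_{k+1}$ be the zero of $w_\beta$ that ends stage 6. It is transverse, and hence continuous in the initial profile. Put $R_{k+1}=w_\gamma(\tau_{k+1})/8$. By (A8), $w(\tau_{k+1})/R_{k+1}\in\mathcal N$, so the argument iterates.

On the polygon, outside outer window $j$, either the leader of timer $j$ is negative or its follower is positive. In the outer window, all clock coordinates not belonging to timer $j$ are nonzero. In the inner window, all clock coordinates are nonzero. These conditions hold with a uniform margin over $\mathcal N$. With a tolerance below that margin, the corresponding probabilities are exponentially close to their pure values. This gives the estimates. ∎

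### A.4 Gates Perform Bounces

Let $B'$ be a compact subset of the domain of $G$ with $G(B')\subset\operatorname{int}B'$. Put
$$\mathsf a_j=2|\kappa_Y|\eta^{K+1+j},\qquad\mathsf b_j=2\kappa_X\eta^{K+1+j}.$$

**Lemma 4 (Return map).** *There are $0<c_1<C_1$, depending only on the program and $B'$, with the following property. Take $\nu$ small, then $\eta$ small, then $n$ large. Given $\rho\in(0,1)$, take $\Gamma$ large, and finally $R_0$ large and $\mu(0)$ small. Suppose that $|w(0)-R_0w^*|<1$ and that*
$$z(\tau_k)\in B',\qquad-C_1\nu R_k\le g_j(\tau_k)/\mathsf a_j\le-c_1\nu R_k\quad(1\le j\le K)\tag{A9}$$
*holds for $k=0$. Then (A9) holds for all $k$, and*
$$\mu(\tau_k)\le\mu(0)\rho^k,\qquad|z(\tau_{k+1})-G(z(\tau_k))|\le\rho^{k+1}.$$
*Between $\tau_k$ and the first inner window, $z$ moves by at most $\rho^{k+1}$.*

*Proof.* The reward $N$ does not depend on gates or data. Their contribution to $L$ is $\eta^{K+1}\sum_jq_j\sigma(g_j)(S_{I_j}(z)-\lambda_j)$. Thus (A1) gives
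$$g_j'=|\kappa_Y|\eta^{K+1}q_jN\,(S_{I_j}(z)-\lambda_j)+O(q_j\mu+J),$$
$$z'=-\kappa_X\eta^{K+1}N\sum_jq_j\sigma(g_j)\mathbf 1_{I_j}+O\Big(\mu\sum_j\sigma(g_j)+J\Big).$$

Choose compact sets $B_j$ in the domains of the $T_j$ such that $B'\subset\operatorname{int}B_1$ and $T_j(B_j)\subset\operatorname{int}B_{j+1}$, where $B_{K+1}=B'$.

Assume (A9) at time $\tau_k$, and put $\delta_k=\mu(\tau_k)+e^{-cR_k}$. Here $c$ and the implied constants may depend on everything chosen before $R_0$ and $\mu(0)$. A cycle has length $O(R_k)$, and we absorb factors of $R_k$ into the exponential by decreasing $c$.

**Outside the inner windows.** Outside its outer window, $g_j$ changes by $O(\delta_k)$ in total. Inside it, $|g_j'|\le4\mathsf a_j$. So $g_j/\mathsf a_j$ changes by at most $8\nu^2R_k$ in each margin between the outer and inner windows. For small $\nu$, (A9) then gives $\sigma(g_j)\le e^{-cR_k}$ until inner window $j$ begins. We show below that the same bound holds after that window. While all gates obey this bound, $z$ changes by $O(\delta_k)$ in total.

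**Inside inner window $j$.** We treat the windows in order and drop the index $j$. Suppose the bounce is upward; the downward case is symmetric. Let $z^0\in B_j$ be the value of $z$ at the start of the window. Integrating from that time, define
$$\phi(\tau)=\mathsf b\int\sigma(g)\,d\tau,\qquad\Psi(\phi)=E_I(z^0)+\lambda\phi-E_I(z^0+\phi\mathbf 1_I).$$
The function $\Psi$ is strictly concave, with simple zeros at $0$ and at the bounce displacement $\phi^*>0$.

As long as $\phi\le\phi^*+1$, the equations above give
$$z=z^0+\phi\mathbf 1_I+O(\delta_k),\qquad g'=\mathsf a\Psi'(\phi)+O(\delta_k).$$
Since $d\Phi(g)/d\phi=g'/\mathsf b$, integration yields the approximate conservation law
$$\Phi(g)=\frac{\mathsf a}{\mathsf b}\Psi(\phi)+O(\delta_k).\tag{A10}$$
Positivity of $\Phi$ forces $\phi\le\phi^*+O(\delta_k)$. Hence (A10) holds throughout the window.

Choose $\phi_0,\varkappa>0$, depending only on the program and the sets $B_j$, such that $2\phi_0<\phi^*$ and
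$$\Psi'\ge\varkappa\ \text{ on }[0,\phi_0],\qquad\Psi'\le-\varkappa\ \text{ on }[\phi^*-\phi_0,\infty).$$
The increasing variable $\phi$ passes through three ranges.

1. While $\phi\le\phi_0$, $g$ rises at speed at least $\mathsf a\varkappa/2$. By (A9), this range is left within time $2(C_1+1)\nu R_k/\varkappa+O(1)$.
2. While $\phi_0\le\phi\le\phi^*-\phi_0$, (A10) bounds $g$ above and below. This range is crossed in time $O(1)$.
3. Afterwards, $g$ falls at a speed between $\mathsf a\varkappa/2$ and $3\mathsf a$.

For small $\nu$ and large $R_0$, the third range lasts at least $R_k/2$. Hence, from the end of the inner window to the end of the cycle,
$$-61H_KR_k\le g/\mathsf a\le-\varkappa R_k/5.$$
Since $\nu R_{k+1}/2<R_k<\nu R_{k+1}$, this restores the gate condition in (A9) with $C_1=61H_K$ and $c_1=\varkappa/10$. These constants do not depend on $\nu$.

At the end of the inner window, $\Phi(g)=O(\delta_k)$ and $\phi\ge\phi^*-\phi_0$. By (A10), $\phi=\phi^*+O(\delta_k)$. Thus $z=T_j(z^0)+O(\delta_k)$, which lies in $B_{j+1}$. Composing over the windows gives
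$$z(\tau_{k+1})=G(z(\tau_k))+O(\delta_k)\in B'.$$

**Decay of the errors.** Every edge satisfies $\int_{\tau_k}^{\tau_{k+1}}q_e\,d\tau\ge c_2$, for some $c_2>0$ independent of $k$ and $\Gamma$. For clock edges and the gates' $0$-edges, the integral is of order $R_k$. For the $1$-edge of gate $j$, it is at least $\phi_0/(2\mathsf b_j)$. The bound for data edges follows because $z$ stays in a fixed bounded set and every data node is used.

By (A2), $\mu(\tau_k)\le\mu(0)e^{-c_2\Gamma k}$. Choose $\Gamma$ with $e^{-c_2\Gamma}\le\rho$. Since $R_k\ge R_0\nu^{-k}$, large $R_0$ and small $\mu(0)$ make each of the errors $O(\delta_k)$ at most $\rho^{k+1}$. ∎

### A.5 Volume

The next lemma is the counterpart for MMRD of the conservation laws of Eshel and Akin [1983] and Geng et al. [2026].

**Lemma 5 (Weighted volume).** *Let $D_s$ be the principal minor of $\mathbf I-\mathbf M$ obtained by deleting state $s$, and let $D=\sum_sD_s$. In log-odds coordinates, the time-$t$ map of MMRD has Jacobian determinant $D(0)^2/D(t)^2$.*

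*Proof.* At fully mixed profiles, the Markov chain tree theorem gives $D>0$ and $p_s=D_s/D$. A block $x^{\cdot|s}$ enters only one column of $\mathbf M$, and does so affinely. Thus $D$ and $Du$ are affine in that block. Differentiating twice within the block gives
$$D\nabla^2u=-\nabla D\,\nabla u^{\mathsf T}-\nabla u\,\nabla D^{\mathsf T}.$$
The derivative $\mathbf C$ of the block's free probabilities with respect to its log-odds is symmetric. By (2), $\dot x^{\cdot|s}=\mathbf C\nabla u$. The block's contribution to the divergence is therefore
$$\operatorname{tr}(\nabla^2u\,\mathbf C)=-2\nabla\log D\cdot\dot x^{\cdot|s}.$$
The same computation applies to Y. The total divergence is $-2\frac d{dt}\log D$, and Liouville's formula gives the claim. ∎

## B Proofs

### B.1 Proof of Theorem 1

Choose a compact neighborhood $B'$ of $B$ with $F(B')\subset\operatorname{int}B$. By Lemma 2, choose a program $G$ that is $\varepsilon$-close to $F$ in $C^r(B')$ and satisfies $G(B')\subset\operatorname{int}B$. To ensure that every coordinate is used, prepend downward bounces with small parameters, each followed by its inverse.

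Apply Lemmas 1, 3, and 4, with $\rho$ small as specified below. Let $s_i$ be the state of data node $i$. Let $\tilde O$ be the set of profiles for which $|w(0)-R_0w^*|<1$, $z(0)\in\operatorname{int}B'$, the gate inequalities in (A9) are strict, and the remaining coordinates lie in $O'$. This set is open and nonempty. After shrinking $O'$, it is bounded in log-odds. Let $t_k$ be the time corresponding to $\tau_k$, and put $z^k=z(t_k)$.

**Part 1.** Choose $\Lambda\ge1$ and $r_0>0$ such that $G$ is $\Lambda$-Lipschitz on $B'$, and $G^{-1}$ is defined and $\Lambda$-Lipschitz on every ball of radius $r_0$ centered in $G(B')$. Require
$$2\Lambda\rho<\min\{\varepsilon,\ r_0,\ \operatorname{dist}(B,\partial B')\}.$$
By Lemma 4 and backward induction on $k\le l$, the point $G^{-(l-k)}(z^l)$ is defined and lies within $2\Lambda\rho^{k+1}$ of $z^k$. Moreover,
$$|G^{-(l+1)}(z^{l+1})-G^{-l}(z^l)|\le(\Lambda\rho)^{l+1}.$$
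Thus $h=\lim_lG^{-l}(z^l)$ is a uniform limit of continuous functions on $\tilde O$, and
$$|z^k-G^k(h)|\le2\Lambda\rho^{k+1}\le\varepsilon^{k+1}.$$

Fix all initial coordinates except $z^0$, and let $\zeta\in B$. The map $z^0\mapsto z^0-h(z^0)+\zeta$ sends the closed ball of radius $2\Lambda\rho$ about $\zeta$ into itself. By Brouwer's theorem, $h$ takes the value $\zeta$. Set $O=h^{-1}(\operatorname{int}B)$.

**Part 2.** Let $\mathcal D=2(m-1)m^{2n}$ be the dimension of the strategy space, and measure volume in log-odds. Below, $C$ denotes constants independent of $k$. Suppose that $h(A)$ is covered by $\mathcal M_k$ balls of radius $\rho^k$.

For $\omega\in A$ and $t\in[t_k,t_k+1]$, Lemma 4 and Part 1 place $z(t)$ within $C\rho^k$ of $G^k(h(A))$. This neighborhood has $d$-dimensional volume at most $C\mathcal M_k(\Lambda\rho)^{kd}$. Also $t_k+1\le C(2/\nu)^k$. Since speeds are bounded, all other log-odds have magnitude at most $C(2/\nu)^k$.

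The function $D$ is bounded above everywhere and bounded away from zero on $O$. By Lemma 5, for each fixed $t$,
$$\operatorname{vol}\{\omega\in A:\ t_k(\omega)\le t\le t_k(\omega)+1\}\le C(2/\nu)^{k\mathcal D}\mathcal M_k(\Lambda\rho)^{kd}.$$
Integrating over $t$ gives
$$0<\operatorname{vol}A\le C(2/\nu)^{k(\mathcal D+1)}\mathcal M_k(\Lambda\rho)^{kd}.$$
The lower box dimension of $h(A)$ is therefore at least
$$d-\frac{(\mathcal D+1)\log(2/\nu)+d\log\Lambda}{\log(1/\rho)}.$$
The numerator is fixed before $\rho$ is chosen. A sufficiently small $\rho$ makes this bound at least $d-\varepsilon$.

**Part 3.** The payoff bound is part of Lemma 1. Since $\mu\to0$, the solution approaches the boundary.

In the middle half of stage 4 of cycle $k$, the pair $(\xi_\alpha,N/L)$ tends uniformly to $(0,-(2+\nu)/4)$ as $k\to\infty$. In the middle half of stage 6, it tends to $(1,0)$. The ratio $dt/d\tau$ is bounded above and away from zero. So both kinds of interval have the form $[t,t']$ with $t'\ge(1+c)t$, for a fixed $c>0$.

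If the time average of a function converges, its averages over all such intervals tend to the same limit. By (A3), this fails for $u$ and for $v$. It also fails for X's probability of $a_1$ at the root. ∎

### B.2 Proof of Theorem 2

Use the board with $K=0$, which consists of the root and the relay. Lemmas 1 and 3 apply on a nonempty open set of profiles. Every edge is used for time of order $R_k$ in cycle $k$. Hence $\mu\to0$, and the coordinates other than $(\xi_\alpha,\xi_\beta,\xi_\gamma)$ converge.

At every time in cycle $k$, at least two coordinates of $w$ have magnitude at least $cR_k$. Every limit point of $(\xi_\alpha,\xi_\beta,\xi_\gamma)$ therefore lies on the hexagon
$$101\to100\to000\to010\to110\to111\to101$$
formed by edges of the unit cube. Each edge is traversed in every cycle, so the limit set is the entire hexagon.

When $\mu=0$, the other coordinates are at rest and $\xi_i'=|\kappa_i|\,\xi_i(1-\xi_i)W_i$. The six vertices are thus rest points. By the table, $W_i$ is nonzero along each edge and points in the indicated direction. The edges are therefore heteroclinic orbits. ∎

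### B.3 Proof of Theorem 3

Let $F$ be an orientation-preserving smooth diffeomorphism of $\mathbb R^2$ with a hyperbolic attractor whose unstable direction is one-dimensional [Plykin, 1974].

We use a standard consequence of the persistence of hyperbolic sets and the stable manifold theorem [Katok and Hasselblatt, 1995, Chapters 6 and 18]. There are a compact trapping neighborhood $B$ and constants $\delta,C>0$ and $\Lambda_u>1$ such that the following holds for every $G$ sufficiently $C^1$-close to $F$ and every $\zeta\in B$. The points of $B$ whose iterates $0,\dots,k$ stay within $3\delta$ of those of $\zeta$ lie within $O(\Lambda_u^{-k})$ of a local stable curve. In particular, they can be covered by $C\Lambda_u^k$ balls of radius $\Lambda_u^{-k}$.

Apply Theorem 1 with $\varepsilon<\min\{\delta,1/3\}$ small enough for this statement to hold. Take a maximal subset of $h(A)$ whose orbits are pairwise more than $3\delta$ apart at some time in $\{0,\dots,k\}$. If it has $\mathcal M$ elements, then $h(A)$ is covered by $C\mathcal M\Lambda_u^k$ balls of radius $\Lambda_u^{-k}$. Part 2 of Theorem 1 gives
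$$C\mathcal M\Lambda_u^k\ge\Lambda_u^{k(2-\varepsilon-o(1))}.$$
Hence $\mathcal M\ge\Lambda_u^{k/2}$ for large $k$.

Choose one preimage in $A$ of each of these points. By Part 1, their sampled sequences are pairwise more than $3\delta-2\varepsilon>\delta$ apart in some entry. This proves the theorem with $c=\frac12\log\Lambda_u$. ∎
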